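# Minimax deconvolution when the error characteristic function has unevenly spaced zeros

Claude

*Autonomous unpublished manuscript*

A density in a Sobolev ball of order $\nu$ on the line is estimated from $n$ observations with additive errors, with no condition on its tails. The known error density has summable local maxima. Its characteristic function decays polynomially, obeys derivative bounds, and has zeros $\pm z_k$ of order $m>1/2$. The $z_k$ grow linearly, and their second differences eventually have one sign and size $k^{-\gamma}$, $\gamma>2$. The minimax integrated mean square error is determined up to logarithmic factors, and is attained up to such factors by a data-driven estimator. For simple zeros it is determined up to constants. For Epanechnikov errors its order is $n^{-2\nu/(4\nu+5)}$ if $\nu\le1/2$, and $(n\log n)^{-2\nu/(4\nu+5)}$ if $\nu>1/2$.

## 1. Introduction

Measurements with additive errors give independent observations $X_1,\dots,X_n$ with density $w*f$, where the error density $w$ is known and $f$ is to be estimated. Write $\tilde g(s)=\int e^{isx}g(x)dx$, let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm, and put $\|g\|_{(\nu)}^2=(2\pi)^{-1}\int(1+s^2)^\nu|\tilde g|^2$. For $\nu,R>0$, let $\mathcal S$ be the set of all densities with $\|f\|_{(\nu)}\le R$. The minimax risk is
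$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal S}\mathbb E\|\hat f-f\|^2 .$$
Mair (1994, Theorem 3.1) showed that a regularized Fourier inverse has risk
$$O(n^{-2\nu/(2\nu+2\beta+1)})\tag{1.1}$$
on $\mathcal S$, provided that $\tilde w$ is positive and of order $|s|^{-\beta}$. Optimality and data-driven attainment of such rates are well understood (cf. Fan, 1991; Comte, Rozenholc, Taupin, 2006). However, the hypothesis excludes many bounded error laws, because their characteristic functions have zeros.

Isolated zeros do not prevent consistency (Devroye, 1989). For equally spaced zeros, rates were obtained by Hall, Meister (2007) under additional conditions on $\tilde f$, and by Meister (2008) under decay conditions on $f$. Moment or support restrictions can restore (1.1) (cf. Feuerverger, Kim, Sun, 2008; Delaigle, Meister, 2011). The most general result of this kind known to us is that of Belomestny, Goldenshluger (2021), whose zeros lie on finitely many arithmetic progressions. Goldenshluger, Kim (2021) found pointwise rates for heavy-tailed $f$ and sums of uniform errors, and called for a study of global losses. These results do not determine $\mathcal R_n$ for the Epanechnikov, biweight or semicircle laws, whose zeros are those of Bessel functions.

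This paper extends Mair's theorem to such errors, keeps his class $\mathcal S$, and supplies lower bounds. The assumptions are (2.1)–(2.3) below. In them $\beta$ is the rate of decay of $\tilde w$, $m>1/2$ is the order of its zeros, and $k^{-\gamma}$, $\gamma>2$, is the size of their second differences. Put $u=\min(3,\gamma-2\nu)$ and
$$d=4m\nu+2\beta+\theta,\qquad \theta=\max\Big\{1,\ 1+(m-1)_+(u-1),\ \frac{(2m-1)u}{3}\Big\}.\tag{1.2}$$
Then $\mathcal R_n$ has order $n^{-2\nu/d}$, up to a power of $\log n$. Thus for $m>1$ the exponent can depend on deviations from equal spacing which tend to zero.

If $m=1$ and $\tilde w''(s)=O((1+|s|)^{-\beta})$, the exact order is
$$\mathcal R_n\asymp\begin{cases}n^{-2\nu/(4\nu+2\beta+1)},&2\nu\le\gamma-2,\\ (n\log n)^{-2\nu/(4\nu+2\beta+1)},&2\nu>\gamma-2.\end{cases}\tag{1.3}$$
The logarithm in (1.3) is a gain, and it comes from the nonnegativity of $f$. The estimators attaining (1.3) use $\nu$. For $m\ne1$ the exact logarithmic factor is not determined here.

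Several ideas are borrowed. Lemma 2.1 is a form of the large sieve (cf. Gallagher, 1970). Lemma 2.2 combines the counting argument of Zygmund (1974) with the idea of refined restriction inequalities (cf. Moyua, Vargas, Vega, 1999). Estimation under multiscale constraints goes back to Nemirovski (1985). The lower bounds adapt Knapp's example from Fourier restriction theory and the weighted $\chi^2$ calculation of Fan (1991). The logarithmic gain uses a random analogue of Riesz products. A different arithmetic effect, in boxcar deconvolution on the circle, was found by Johnstone, Raimondo (2004).

Section 2 constructs the data-driven estimator and establishes the exponent (1.2). Section 3 proves (1.3) and ends with examples.

## 2. A general method

The constants $c,C>0$ depend only on $w,\nu,R$, and $n$ is large unless stated otherwise. The notation $A\lessapprox B$ means $A\le C(\log n)^CB$.

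Let $0<z_1<z_2<\cdots$, $Z=\{\pm z_k\}$ and $\varrho(s)=\min\{1,\operatorname{dist}(s,Z)\}$. Assume that
$$\sum_{i\in\mathbb Z}\sup_{[i,i+1]}w<\infty .\tag{2.1}$$
Assume that, for some $\gamma>2$, one fixed sign and all large $k$,
$$z_k\asymp k,\qquad \pm(z_{k+1}-2z_k+z_{k-1})\asymp k^{-\gamma}.\tag{2.2}$$
Finally, assume that $\tilde w$ is locally absolutely continuous and
$$|\tilde w(s)|\asymp(1+|s|)^{-\beta}\varrho(s)^m,\qquad |\tilde w'(s)|\le C(1+|s|)^{-\beta}\varrho(s)^{m-1}.\tag{2.3}$$

Summing (2.2) twice gives $z_k=\omega_0k+O(1)$ and $z_{k+1}-z_k\to\omega_0>0$. Since $w\in L^2$ by (2.1), necessarily $\beta>1/2$.

With $m=0$, the first relation in (2.3) is Mair's decay condition. For any $m<1/2$ it gives $\int_{-T}^T|\tilde w|^{-2}\le CT^{2\beta+1}$, so a frequency cut-off still achieves (1.1). From now on $m>1/2$.

For a kernel $q$, write $\hat q=n^{-1}\sum_jq(\cdot-X_j)$. The Fourier transform of $\mathbb E\hat q$ is $\tilde q\tilde w\tilde f$. For a finite complex measure $\mu$, put $[\mu]^2=\sum_i|\mu|([i,i+1))^2$. Integrable functions are regarded as measures.

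**LEMMA 2.1** *If $q(x)=\int e^{-isx}d\mu(s)$, then $\sup_t\int_t^{t+1}|q|^2\le C[\mu]^2$. For every measurable $q$, every density $f$ and every $x$,*
$$\mathbb E|q(x-X_1)|^2\le C\sup_t\int_t^{t+1}|q|^2 .$$

PROOF. Choose an integrable $\chi\ge1_{[0,1]}$ with $\tilde\chi$ supported in $[-1,1]$. Then
$$\int\chi(x-t)|q(x)|^2dx\le C\iint_{|s-s'|\le1}d|\mu|(s)\,d|\mu|(s')\le C[\mu]^2 .$$
The second assertion follows from $\sum_i\sup_{[i,i+1]}w*f\le2\sum_i\sup_{[i,i+1]}w$. ∎

The uneven spacing enters the upper bounds only through the next inequality.

**LEMMA 2.2** *Let $D$ be so large that the intervals $I_k=[z_k-2/D,z_k+2/D]$ are disjoint. Let $g=\sum_{k=1}^Ng_k\in L^2$, with $\tilde g_k$ supported in $I_k$. For an integer $1\le H\le N$, divide the indices into consecutive blocks of length $H$, the last possibly shorter, and let $g^{(b)}$ be the block sums. Then*
$$\|g\|_4^4\le C\max_b\|g^{(b)}\|_\infty^2\|g\|^2+C\Lambda\|g\|^4,\tag{2.4}$$
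*where $\Lambda=D^{-1}(1+N^\gamma/(DH))$ if $H<N$, and $\Lambda=0$ if $H=N$. In particular,*
$$\|g\|_4^4\le CD^{-1}\min\{N,\,1+(N^\gamma/D)^{1/2}\}\,\|g\|^4 .\tag{2.5}$$

PROOF. The case $H=N$ is immediate, so let $H<N$. Fix $t$, and count the pairs $k,l\le N$ with $|k-l|>H$ and $|z_k-z_l-t|\le4/D$.

Since $z_k=\omega_0k+O(1)$, the difference $j=k-l$ takes a bounded number of values. By symmetry suppose $j>0$. Each increment of $l\mapsto z_{l+j}-z_l$ is a sum of $j$ second differences. Apart from a bounded number of initial terms, this sequence is therefore monotone, with steps of size at least $cHN^{-\gamma}$. Hence there are at most $C(1+N^\gamma/(DH))$ pairs.

Let $\mathcal A$ be any set of pairs with $|k-l|>H$. By this count, the convolution integral giving the Fourier transform of $\sum_{\mathcal A}g_k\bar g_l$ at $t$ extends over a set of measure at most $C\Lambda$. The Cauchy–Schwarz inequality and Plancherel's theorem give
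$$\Big\|\sum_{\mathcal A}g_k\bar g_l\Big\|^2\le C\Lambda\sum_{\mathcal A}\|g_k\|^2\|g_l\|^2 .\tag{2.6}$$

Even and odd blocks may be treated separately, so suppose that indices in distinct blocks differ by more than $H$. Then
$$\|g\|_4^4\le2\sum_b\|g^{(b)}\|_4^4+2\sum_{b\ne b'}\|g^{(b)}\bar g^{(b')}\|^2+2\Big\|\sum_{b\ne b'}g^{(b)}\bar g^{(b')}\Big\|^2 .$$
The first sum is at most $\max_b\|g^{(b)}\|_\infty^2\|g\|^2$, and (2.6) bounds the other two terms. This proves (2.4).

For (2.5), take $H=\min\{N,\lceil(N^\gamma/D)^{1/2}\rceil\}$ and use $\|g^{(b)}\|_\infty^2\le C(H/D)\|g\|^2$. ∎

Now put $s_0=0$ and $s_k=(z_k+z_{k+1})/2$. For integers $0\le i<j\le\sqrt n$, and $D\in\{1,2,4,\dots\}$ with $D\le n^2$, let
$$\Delta=\Delta(i,j,D)=\{s\in[s_i,s_j):1/(2D)<\varrho(s)\le1/D\},\qquad \sigma_\Delta^2=\frac{(j-i)j^{2\beta}D^{2m-2}}n .$$
Let $P_\Delta$ be the orthogonal projection onto the frequencies in $\Delta$. The kernel with $\tilde q_\Delta=1_\Delta/\tilde w$ gives an unbiased estimator $\hat q_\Delta$ of $P_\Delta f$. Call a density $g$ *feasible* if, for every $\Delta$,
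$$\|P_\Delta g-\hat q_\Delta\|_\infty\le2\sigma_\Delta\log n,\qquad \|P_\Delta g-\hat q_\Delta\|\le2\sqrt D\,\sigma_\Delta\log n .\tag{2.7}$$

Fix an enumeration of the finite normal mixtures with rational parameters. By smoothing and discretization, they approximate each $f\in\mathcal S$ in $\|\cdot\|_{(\nu)}$.

**DEFINITION 2.1** *Let $\hat\nu$ be the largest number $l/\log n$, with $l$ an integer in $[0,\log^2n]$, for which some feasible mixture $g$ satisfies $\|g\|_{(\hat\nu)}\le\log n$. The estimator $\hat f$ is the first such mixture. If there is none, $\hat f=0$.*

This definition involves neither $\nu$ nor $R$.

**LEMMA 2.3** *With probability at least $1-1/n$, the true density satisfies all the inequalities (2.7) with the factor 2 omitted.*

PROOF. By (2.3),
$$[\tilde q_\Delta]^2\le Cn\sigma_\Delta^2,\quad \|q_\Delta\|^2\le CnD\sigma_\Delta^2,\quad \|q_\Delta\|_\infty\le Cn^{3/4}\sigma_\Delta,\quad \|q_\Delta'\|_\infty\le Cn^{5/4}\sigma_\Delta .$$
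Let $\xi$ be the real or imaginary part of $(\hat q_\Delta-P_\Delta f)/\sigma_\Delta$. It is a sum of independent centered terms bounded by $Cn^{-1/4}$. Also $\mathbb E\|\xi\|^2\le CD$, and $\mathbb E\xi(x)^2\le C$ by Lemma 2.1.

For $t=\sqrt{\log n}$, it follows that $\mathbb E\cosh(t\xi(x))\le\exp(t^2\mathbb E\xi(x)^2)$. Since $e^y-1\le ye^y$,
$$\mathbb E\int(\cosh t\xi-1)\le n^C.$$
If $\|\xi\|_\infty>\frac12\log n$, the derivative bound makes this integral at least $cn^{-5/4}\{\cosh(\frac14\log^{3/2}n)-1\}$. By Markov's inequality, this event has probability smaller than every power of $1/n$.

Changing one observation changes $\|\xi\|$ by at most $C\sqrt{D/n}$. The bounded differences inequality therefore gives $\mathbb P(\|\xi\|>\frac12\sqrt D\log n)\le e^{-c\log^2n}$. A union bound over the $O(n\log n)$ sets $\Delta$ completes the proof. ∎

It is useful to express $\theta$ as the value of a linear program. Evaluation at the vertices shows that
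$$\theta=\max_{(a,h)\in\mathcal P}\{(2m-2)a+h\},\quad \mathcal P=\{(0,1)\}\cup\{0\le a\le h\le1,\ 2a+h\le\gamma-2\nu\}.\tag{2.8}$$

**THEOREM 2.1** *Assume (2.1)–(2.3) with $m>1/2$. For all $\nu,R>0$, the estimator in Definition 2.1 satisfies*
$$\sup_{f\in\mathcal S}\mathbb E\|\hat f-f\|^2\le C(\log n)^Cn^{-2\nu/d}.$$

PROOF. Put $N=\lceil n^{1/d}\rceil\le\sqrt n$, $r=N^{-2\nu}$ and $e=\hat f-f$. Since $\|\hat f\|\le\log n$, the exceptional event in Lemma 2.3 contributes $O(n^{-1}\log^2n)$ to the risk. Work outside that event.

Mixtures close enough to $f$ are feasible, so $\hat\nu\ge\nu-1/\log n$. The frequencies $|s|>s_N$ therefore contribute at most $Cr\log^2n$ to $\|e\|^2$. If they contribute at least half of $\|e\|^2$, the proof is finished. Suppose they do not.

Let $D_0$ be the least power of two exceeding $N^{u_+/3}/r$; then $D_0\le n^2$. Divide $[0,s_N)$ into the sets $\Delta(0,N,D)$, $D<D_0$, and the remaining set, on which $\varrho\le1/D_0$. There are $O(\log n)$ sets and $e$ is real. Hence the projection $e_*$ of $e$ onto one of them satisfies $\|e\|\lessapprox\|e_*\|$. Moreover,
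$$\|e_*\|^2=\langle e_*,e\rangle\le\|e_*\|_4\|e\|_1^{1/2}\|e\|^{1/2},\qquad \|e\|_1\le2,$$
so that
$$\|e\|^6\lessapprox\|e_*\|_4^4 .\tag{2.9}$$
There are three cases.

(i) The set is $\Delta(0,N,D)$ with $D\le1/r$. The second inequality in (2.7) gives
$$\|e\|^2\lessapprox N^{2\beta+1}D^{2m-1}/n\le CN^{1-\theta}r\le Cr .$$

(ii) The set is $\Delta(0,N,D)$ with $D=N^a/r$, $0<a\le u/3$. Take $h=\min(1,\gamma-2\nu-2a)$ and $H=\lceil N^h\rceil$. Then $(a,h)\in\mathcal P$, and $\Lambda\le2r$ in Lemma 2.2. The first inequality in (2.7), together with (2.8), gives
$$\max_b\|e_*^{(b)}\|_\infty^2\lessapprox HN^{2\beta}D^{2m-2}/n\le Cr^2N^{(2m-2)a+h-\theta}\le Cr^2 .$$
By (2.4) and (2.9), $\|e\|^6\lessapprox r^2\|e\|^2+r\|e\|^4$. Thus $\|e\|^2\lessapprox r$.

(iii) The set is the remaining one. By (2.5) and (2.9),
$$\|e\|^2\lessapprox D_0^{-1}\min\{N,1+(N^\gamma/D_0)^{1/2}\}\le2N^{u_+/3}/D_0\le2r .$$
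In each case $\|e\|^2\lessapprox r$. ∎

All the lower bounds come from one testing argument. For a trigonometric polynomial $G=\sum_tG_te^{-itx}$, write $|G|_2^2=\sum|G_t|^2$. The Hamming distance is denoted by $\operatorname{ham}$.

**LEMMA 2.4** *Let $N,D\to\infty$, $J\ge1$ and $B>0$ depend on $n$. Let $G^\tau$ be real trigonometric polynomials without constant term, indexed by at least three quarters of the vectors $\tau\in\{\pm1\}^J$. Suppose that all their frequencies, together with 0, lie in one $c$-separated subset of $[-CN,CN]$, and that*

*(i) $G^\tau(x)\ge-1-(x/D)^2$ and $N^{2\nu}|G^\tau|_2^2\le CD$;*

*(ii) $|G^\tau-G^{\tau'}|_2^2\asymp B\operatorname{ham}(\tau,\tau')/J$, and each frequency $t$ of $G^\tau-G^{\tau'}$ satisfies $|t|\asymp N$ and $\varrho(t)\le C/D$;*

*(iii) $nB\le CJN^{2\beta}D^{2m}$.*

*Then $\mathcal R_n\ge cB/D$.*

PROOF. Let $p_0$ be the Cauchy density, and let $f_0$ be a normal density so wide that $\|f_0\|_{(\nu)}<R$. Choose a nonzero Schwartz function $U\ge0$ with $\tilde U$ supported in $[-1,1]$ and $(1+x^2)U\le p_0/2$. For a small constant $\epsilon>0$, put
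$$f_\tau(x)=(1-\epsilon)f_0(x)+\frac\epsilon D\{p_0(x/D)+U(x/D)G^\tau(x)\}.$$
The functions $\tilde U(D(\cdot-t))$, with $t$ ranging over the frequencies, have disjoint supports which avoid 0. Hence $\int f_\tau=1$ and
$$\|f_\tau-f_{\tau'}\|^2=\epsilon^2\|U\|^2|G^\tau-G^{\tau'}|_2^2/D.$$
By (i), $f_\tau\ge\epsilon p_0(\cdot/D)/(2D)$ and $\|f_\tau\|_{(\nu)}\le\|f_0\|_{(\nu)}+C\epsilon$. So $f_\tau\in\mathcal S$.

Let $g=w*(f_\tau-f_{\tau'})$. Since $w*f_{\tau'}(x)\ge c\epsilon D^{-1}(1+x^2/D^2)^{-1}$,
$$\int\frac{g^2}{w*f_{\tau'}}\le\frac{CD}\epsilon\int(|\tilde g|^2+D^{-2}|\tilde g'|^2)\le C\epsilon BN^{-2\beta}D^{-2m}.$$
The last step uses
$$\int_{|s-t|\le1/D}(|\tilde w|^2+D^{-2}|\tilde w'|^2)\le CN^{-2\beta}D^{-2m-1},$$
which follows from (ii), (2.3) and $m>1/2$. By (iii), the Kullback divergences between the laws of the samples are at most $C\epsilon J$.

A Hamming ball of radius $J/8$ contains at most a fraction $\min(1/2,e^{-9J/32})$ of the cube. Greedy selection therefore gives $M\ge\max(2,e^{cJ})$ admissible vectors at mutual distances at least $J/8$. The corresponding densities have squared distances at least $c\epsilon^2B/D$. For small $\epsilon$, the divergences are at most $(\log M)/10$. The two-point and Fano bounds (Tsybakov, 2009, Theorems 2.2 and 2.5) then bound the minimax risk below by a constant times the least squared distance. ∎

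**THEOREM 2.2** *Assume (2.1)–(2.3) with $m>1/2$. For all $\nu,R>0$,*
$$\mathcal R_n\ge c\,n^{-2\nu/d}/\log n .$$

PROOF. Let $(a,h)$ attain the maximum in (2.8), and put
$$N=\lceil n^{1/d}\rceil,\quad A=\lceil N^a/5\rceil,\quad J=\lceil N^{h-a}\rceil,\quad D=AN^{2\nu},\quad B=A/\log N.$$
With $\omega=z_{N+1}-z_N$, let $\Phi(x)=\sum_{|l|<A}(1-|l|/A)e^{-il\omega x}$. This Fejér kernel takes values in $[0,A]$. Define
$$G^\tau(x)=\Phi(x)\{1+V^\tau(x)\}-1,\qquad V^\tau(x)=\frac1{\sqrt{C'J\log N}}\sum_{j=1}^J\tau_j\cos(z_{N+2Aj}x).\tag{2.10}$$

Apply Hoeffding's inequality on a grid of mesh $N^{-3}$. For $C'$ large, it shows that three quarters of the sign vectors satisfy $|V^\tau|\le1$ on $[-DN,DN]$. For these vectors $G^\tau\ge-1$ on that interval. Outside it, $G^\tau\ge-1-A\sqrt J\ge-1-(x/D)^2$. Also $|G^\tau|_2^2\le2(A-1)+CB$. Thus condition (i) of Lemma 2.4 holds.

The frequencies are $l\omega$, $l\ne0$, and $\pm(z_{N+2Aj}+l\omega)$, where $|l|<A$. Those of the first kind have modulus less than $z_N/2$ and cancel in $G^\tau-G^{\tau'}$. For the others, (2.2) gives
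$$|z_{N+2Aj}+l\omega-z_{N+2Aj+l}|\le C|l|AjN^{-\gamma}.\tag{2.11}$$
This is zero if $a=0$. Otherwise it is at most $CN^{a+h-\gamma}\le C/D$. The indices $N+2Aj+l$ are distinct, so the frequencies are separated and (ii) holds.

Finally, $JN^{2\beta}D^{2m}\asymp N^{d+a}$, which gives (iii). Lemma 2.4 yields $\mathcal R_n\ge cN^{-2\nu}/\log N$. ∎

## 3. Application to simple zeros

In this section (2.1)–(2.3) hold with $m=1$, so that $d=4\nu+2\beta+1$. In addition, $\tilde w$ is twice differentiable and
$$|\tilde w''(s)|\le C(1+|s|)^{-\beta}.\tag{3.1}$$

Fix an even Schwartz function $\varphi$ with $1_{[-1/2,1/2]}\le\tilde\varphi\le1_{[-1,1]}$. Write $\varphi_T=T\varphi(T\cdot)$ and $f_T=\varphi_T*f$. Then $\|f-f_T\|^2\le CT^{-2\nu}$ on $\mathcal S$. Fix $0<\delta<\min(1,z_1/2)$ smaller than half of every gap in $Z$, and put
$$\tilde q_T(s)=\frac{\tilde\varphi(s/T)}{\tilde w(s)}1\{\varrho(s)>\delta/n\},\qquad v=\frac{T^{2\beta+1}}n .$$

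**LEMMA 3.1** *For all $T\ge\delta$ and $n\ge1$, and every density $f$,*
$$\|\mathbb E\hat q_T-f_T\|^2\le CT/n,\qquad \|q_T\|_\infty\le CT^{\beta+1},\qquad \sup_x\operatorname{Var}\hat q_T(x)\le Cv,$$
$$\sup_{x,t}\int_t^{t+1}\operatorname{Cov}(\hat q_T(x),\hat q_T(x'))^2dx'\le Cv^2T^{-1}\log^2(2n).\tag{3.2}$$

PROOF. The first bound follows from $|\tilde f|\le1$. By (2.3), (3.1) and Taylor's formula,
$$\tilde q_T(s)=\sum_{z\in Z}c_z\frac{1\{\delta/n<|s-z|<\delta\}}{s-z}+O(T^\beta)1\{|s|\le T+2\delta\},$$
where $c_z=\tilde\varphi(z/T)/\tilde w'(z)=O(T^\beta)$. The sine integral is bounded, so the inverse transform of the sum is a uniformly bounded function times $\sum c_ze^{-izx}$. This gives the second bound, and Lemma 2.1 gives the third.

Let $g$ be real, supported in $[t,t+1]$, with $\|g\|=1$. Translate $g$ to $[0,1]$, which does not change $|\tilde g|$. Then
$$\sum_i\sup_{[i,i+1]}|\tilde g|^2\le C(\|\tilde g\|^2+\|\tilde g'\|^2)\le C.$$
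Since $\int_i^{i+1}|\tilde q_T|\le CT^\beta\log(2n)$, Lemma 2.1 gives $\operatorname{Var}\langle\hat q_T,g\rangle\le CvT^{-1}\log^2(2n)$ for the original $g$. Apply the Cauchy–Schwarz inequality to $\operatorname{Cov}(\hat q_T(x),\langle\hat q_T,g\rangle)$ and take the supremum over $g$. This proves (3.2). ∎

The variance cannot usefully be integrated over the whole line. However, nonnegativity allows a coarser estimate to locate the set on which $f_T$ matters.

**LEMMA 3.2** *Given $T>0$, $L\ge1$, an integer $J\ge1$ and $g\in L^2$, one can construct a set $\Omega$ of measure $JL/T$ such that, for every density $f$,*
$$\|f_T1_{\Omega^c}\|^2\le C_1\big(T/J+L\|g-f_{T/L}\|^2\big).$$
*The constant $C_1$ depends only on $\varphi$.*

PROOF. Choose a density $\psi\asymp(1+x^2)^{-1}$ with $\tilde\psi$ supported in $[-1/2,1/2]$. The Cauchy density convolved with a suitable Schwartz density will do. Put $T'=T/L$, $\psi_{T'}=T'\psi(T'\cdot)$ and $F=\psi_{T'}*f=\psi_{T'}*f_{T'}$.

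Divide the line into cells $I$ of length $1/T'$. On each cell $F$ varies by a bounded factor. Also $|\varphi_T|\le CL\psi_{T'}$ and $|\varphi_T|*\psi_{T'}\le C\psi_{T'}$. Consequently
$$\sup_I|f_T|\le CL\inf_IF,\qquad \int_I|f_T|\le C|I|\inf_IF .$$

Let $\bar F$ and $\bar G$ be the step functions of cell averages of $F$ and $\psi_{T'}*g$. Then $\int_If_T^2\le CL\int_I\bar F^2$ and $\|\bar F-\bar G\|\le\|g-f_{T'}\|$.

Let $\Omega$ consist of $J$ cells on which $|\bar G|$ is largest, ties being broken in a fixed order. Define $\Omega_0$ in the same way from $\bar F$. Since $\|\bar G1_{\Omega^c}\|\le\|\bar G1_{\Omega_0^c}\|$,
$$\|\bar F1_{\Omega^c}\|\le\|\bar F1_{\Omega_0^c}\|+2\|\bar F-\bar G\|.$$
As $\bar F$ is a density, it is at most $T'/J$ outside $\Omega_0$. Hence $\|\bar F1_{\Omega_0^c}\|^2\le T'/J$, and the lemma follows. ∎

**LEMMA 3.3** *For all $T\ge1$ and $n\ge1$ there is an estimator $g$ such that $\mathbb E\|g-f_T\|^2\le C\sqrt v$ for every density $f$.*

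PROOF. Since $\beta>1/2$, there is $L\ge2$ with $\sqrt3C_1L^{1/2-\beta}\le1/2$. We prove the bound $C_*\sqrt v$ for all $n$ and all $\delta L^{j-1}<T\le\delta L^j$, by induction on $j\ge0$.

For $j=0$, the estimator $\hat q_T$ is unbiased and has risk at most $C/n$. Let $j\ge1$. If $n=1$ or $v>T^2$, take $g=0$, since then $\|f_T\|^2\le CT\le C\sqrt v$.

Otherwise split the sample into two parts of size at least $n/3$. Estimate $f_{T/L}$ from the first part, and form $\Omega$ by Lemma 3.2 with $J=\lceil T/\sqrt v\rceil$. Then $|\Omega|\le2L/\sqrt v$. Compute $\hat q_T$ from the second part and set $g=1_\Omega\hat q_T$. Lemmas 3.1 and 3.2 give
$$\mathbb E\|g-f_T\|^2\le CL\sqrt v+C_1LC_*\sqrt{3v}\,L^{-\beta-1/2}\le(CL+C_*/2)\sqrt v .$$
A sufficiently large $C_*$ closes the induction. ∎

**THEOREM 3.1** *Assume (2.1)–(2.3) with $m=1$, and (3.1). For all $\nu,R>0$, with $d=4\nu+2\beta+1$,*
$$\mathcal R_n\asymp n^{-2\nu/d}\ \text{ if }2\nu\le\gamma-2,\qquad \mathcal R_n\asymp(n\log n)^{-2\nu/d}\ \text{ if }2\nu>\gamma-2 .$$

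PROOF. *The case $2\nu\le\gamma-2$.* Lemma 3.3 with $T=n^{1/d}$ gives the upper bound.

For the lower bound take $N=\lceil n^{1/d}\rceil$, $A=J=\lceil N/5\rceil$, $D=N^{2\nu}$ and $B=1$. With $\omega$ and $\Phi$ defined as in Theorem 2.2, put
$$G^\tau(x)=\cos(z_{N+2A}x)\,\frac1A\sum_{j=1}^A\tau_j\Phi\Big(x-\frac{2\pi j}{A\omega}\Big).$$
The translates of $\Phi$ are nonnegative and have average 1, so $|G^\tau|\le1$. The discrete Parseval identity gives $|G^\tau|_2\le C$ and $|G^\tau-G^{\tau'}|_2^2\asymp\operatorname{ham}(\tau,\tau')/A$. By (2.11), the frequencies lie within $CN^{2-\gamma}\le C/D$ of $Z$. Also $JN^{2\beta}D^2\asymp n$. Lemma 2.4 gives $\mathcal R_n\ge cN^{-2\nu}$.

*The lower bound for $2\nu>\gamma-2$.* Use (2.10) with
$$N=J=\lceil(n\log n)^{1/d}\rceil,\quad A=1,\quad B=1/\log N,\quad D=N^{2\nu}/\log N .$$
All frequencies now belong to $Z$, and $|G^\tau|_2^2\le CB$. Conditions (i) and (ii) of Lemma 2.4 follow as before. Both sides of (iii) have order $N^d/\log^2N$. Hence $\mathcal R_n\ge cN^{-2\nu}$.

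*The estimator for $2\nu>\gamma-2$.* Splitting the sample changes only constants, so suppose that two independent samples of size $n$ are available. Put
$$T=(n\log n)^{1/d},\qquad r=T^{-2\nu},\qquad L=(\log n)^{1/(2\beta-1)}.$$
Then $v=r^2\log n$. Estimate $f_{T/L}$ from the first sample by Lemma 3.3, and form $\Omega$ by Lemma 3.2 with $J=\lceil T/r\rceil$. This gives
$$|\Omega|\le2L/r,\qquad \mathbb E\|f_T1_{\Omega^c}\|^2\le C(r+L^{1/2-\beta}\sqrt v)\le Cr.$$
Compute $\hat q_T$ from the second sample and put $\xi=\hat q_T-\mathbb E\hat q_T$. Then
$$1_\Omega\hat q_T=f+\zeta+1_\Omega\xi,\qquad \mathbb E\|\zeta\|^2\le Cr .$$

For a small constant $\eta>0$, to be fixed below, put
$$N=\lceil T^{1+\eta/(2\nu)}\rceil,\qquad D=nrT^{-\eta}N^{-2\beta-1},\qquad \Gamma=\bigcup_{k\le N}\{s:\big||s|-z_k\big|\le1/D\}.$$
Let $P=P_\Gamma$ and $P^\perp=I-P$. From the second sample compute also $y=\hat q$, where $\tilde q=1/\tilde w$ on $[-s_N,s_N]\setminus\Gamma$ and $\tilde q=0$ elsewhere. Its error $\zeta_0=y-P^\perp f$ satisfies
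$$\mathbb E\|\zeta_0\|^2\le C(N^{2\beta+1}D/n+N^{-2\nu})\le CrT^{-\eta}.$$

Let $\hat f$ minimize
$$\|g-1_\Omega\hat q_T\|^2+T^\eta\|P^\perp g-y\|^2$$
over the closed convex set $\{g\in L^2:g\ge0,\ \int g\le1\}$. With $e=\hat f-f$, the first-order condition gives
$$\|e\|^2+T^\eta\|P^\perp e\|^2\le\langle\zeta+1_\Omega\xi,e\rangle+T^\eta\langle\zeta_0,P^\perp e\rangle .\tag{3.3}$$

*Decomposition of the noise.* The aim is to write $\xi$ as a function bounded above by $Cr$, plus terms which are small or nearly orthogonal to the range of $P$. Let $\lambda=\epsilon/r$, where $0<\epsilon\le1$ will be fixed last. Until then the constants do not depend on $\epsilon$. Put
$$Y_j(x)=-\frac\lambda n\{q_T(x-X_j)-\mathbb Eq_T(x-X_j)\},\qquad V_j=\frac{e^{Y_j}}{\mathbb Ee^{Y_j}}-1,$$
$$W=\prod_j(1+V_j),\qquad Q=W-1-\sum_jV_j,\qquad Q_0=\sum_j(V_j-Y_j).$$
Then $W>0$, $\mathbb EW=1$ and
$$\lambda\xi=(1-W)+Q_0+Q.$$
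Since $\hat f$ and $f$ are nonnegative, $\langle1_\Omega(1-W),e\rangle\le1+\int Wf$, and the right side has expectation 2.

In (3.3), split $1_\Omega Q$ into its $P$ and $P^\perp$ components. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|e\|^2\le Cr+\frac C\lambda+\frac C{\lambda^2}\mathbb E\big\{\|1_\Omega Q_0\|^2+T^{-\eta}\|1_\Omega Q\|^2+\|P1_\Omega Q\|^2\big\}.\tag{3.4}$$

By Lemma 3.1,
$$|Y_j|\le CT^{-2\nu-\beta}\log n\le T^{-1/2},\qquad n\mathbb EY_j^2\le C\epsilon^2\log n.$$
Moreover $|V_j-Y_j|\le C(Y_j^2+\mathbb EY_j^2)$. Therefore
$$\mathbb EQ_0(x)^2\le CT^{-1}\log n.\tag{3.5}$$

Let $\kappa(x,x')=n\mathbb EV_1(x)V_1(x')$. The same estimates show that $|\kappa|\le C\epsilon^2\log n$, and that $\kappa$ differs from $\lambda^2\operatorname{Cov}(\xi(x),\xi(x'))$ by at most $CT^{-1/2}\log n$. The $V_j$ are independent and centered, so
$$|\mathbb EQ(x)Q(x')|=\Big|\sum_{l\ge2}\binom nl(\kappa/n)^l\Big|\le\kappa^2e^{|\kappa|}.$$
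Together with (3.2), this gives, uniformly in $x$ and $t$,
$$\mathbb EQ(x)^2\lessapprox n^{C\epsilon^2},\qquad \int_t^{t+1}|\mathbb EQ(x)Q(x')|\,dx'\lessapprox n^{C\epsilon^2}/T .\tag{3.6}$$

*Use of the uneven spacing.* Define $S$ by
$$\tilde S(s)=\sum_{k\le N}\big(2-D\big||s|-z_k\big|\big)_+\ge1_\Gamma(s),$$
and put $S_i=\sup_{[i,i+1]}|S|$. For real $g\in L^2$, $\|Pg\|^2\le\iint S(x-x')g(x)g(x')\,dx\,dx'$. Since $\Omega$ is independent of $Q$, (3.6) implies
$$\mathbb E\|P1_\Omega Q\|^2\lessapprox|\Omega|\,n^{C\epsilon^2}\,T^{-1}\sum_iS_i .\tag{3.7}$$

Put $\vartheta=N^{-1}\{1+(N^\gamma/D)^{1/2}\}$. We have $\|S\|^2\le CN/D$ and $|S(x)|\le CND/x^2$. Bernstein's inequality gives $\|S'\|_4\le CN\|S\|_4$. Applying (2.5) to the positive and negative frequencies separately,
$$\sum_iS_i^4\le\int(|S|^4+4|S|^3|S'|)\le CN\|S\|_4^4\le CN^4\vartheta D^{-3}.$$
Use Hölder's inequality for $|i|\le D\vartheta^{-1/7}$ and the pointwise bound for the other $i$. The result is
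$$\sum_iS_i\le CN\vartheta^{1/7}.$$

Now $N=T^{1+O(\eta)}$ and $D=T^{2\nu-O(\eta)}$. Hence $\vartheta\le T^{-c_0+O(\eta)}$, where $c_0=\min(1,\nu+1-\gamma/2)$. This number is positive because $2\nu>\gamma-2$. Fix $\eta$ so small that $D\to\infty$ and $T^{-1}\sum_iS_i\le CT^{-\eta}$, with $\eta<1$. Then fix $\epsilon$ so small that $n^{C\epsilon^2}\le T^{\eta/2}$.

By (3.5)–(3.7), the last term of (3.4) is
$$\lessapprox\lambda^{-2}|\Omega|T^{-\eta/2}\lessapprox rT^{-\eta/2},$$
and is therefore $o(r)$. Since $1/\lambda=r/\epsilon$, it follows that $\mathbb E\|e\|^2\le Cr$ uniformly on $\mathcal S$. ∎

As a first example, consider the symmetric beta density $w(x)\propto(1-x^2)_+^\alpha$, $\alpha>0$. Here $\tilde w(s)$ is a constant multiple of $|s|^{-\mu}J_\mu(|s|)$, where $J_\mu$ is the Bessel function of order $\mu=\alpha+1/2$. The positive zeros of $J_\mu$ are simple, and Hankel's expansion gives (2.3) and (3.1) with $m=1$ and $\beta=\alpha+1$. McMahon's expansion reads
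$$z_k=t-\frac{4\mu^2-1}{8t}+\frac{c_\mu}{t^3}+O(t^{-5}),\qquad t=(k+\mu/2-1/4)\pi$$
(cf. Watson, 1944, Sections 7.21 and 15.53). It gives (2.2) with $\gamma=3$. By Theorem 3.1,
$$\mathcal R_n\asymp n^{-2\nu/(4\nu+2\alpha+3)}\ \text{ if }\nu\le\tfrac12,\qquad \mathcal R_n\asymp(n\log n)^{-2\nu/(4\nu+2\alpha+3)}\ \text{ if }\nu>\tfrac12 .$$
The semicircle, Epanechnikov and biweight laws correspond to $\alpha=1/2$, $1$ and $2$.

Next, let the error be a sum of $m\ge2$ independent variables with this density. Theorems 2.1 and 2.2 apply with
$$d=4m\nu+2m(\alpha+1)+\max\{1,(2m-1)(1-2\nu/3)\}.$$
The exponent changes form at $\nu=3(m-1)/(2m-1)$. For two Epanechnikov errors, $d=\max(6\nu+11,\,8\nu+9)$.

Finally, every sequence satisfying (2.2) occurs with every $m>1$ and $\beta>1$. Let $\varrho_1\asymp\varrho$ be even, equal to $\varrho$ in a fixed neighborhood of $Z$, and uniformly smooth elsewhere. A partition of unity shows that the inverse transform $g$ of $(1+s^2)^{-\beta/2}\varrho_1^m$ is $O((1+|x|)^{-1-m})$. Let $g_0$ be the convolution of $(1+|x|)^{-1-m}$ with a Schwartz density whose transform is nonnegative and supported in $[-z_1/2,z_1/2]$. Then $g_0\asymp(1+|x|)^{-1-m}$, and $\tilde g_0\ge0$ by Pólya's criterion. For small $\epsilon>0$, the density proportional to $g_0+\epsilon g$ satisfies (2.1)–(2.3). Varying $\gamma$ gives error laws with the same decay, the same order of zeros and the same limiting spacing, but with different minimax exponents.
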